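\documentclass{elsarticle}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools,hyperref}
\hypersetup{hidelinks}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Rea}{Re}
\newcommand{\CC}{\mathbb C}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\title{Damped Rayleigh-Residual Flow:\\ Equal Basins and Spectral Sampling for Arbitrary Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{frontmatter}
\begin{abstract}
We consider the Levenberg--Marquardt flow for the equation $(A-zI)u=0$,
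with damping $e^{-2t}$ and a uniformly distributed initial state. For every
complex $n\times n$ matrix, normal or not, an eigenvalue of algebraic
multiplicity $m$ attracts exactly the fraction $m/n$ of the initial states.
The residual is monotone and obeys a tail bound that depends only on $n$.
We compute the law of the ensemble at each time and construct a jump
process that samples it approximately, without integrating the flow. For
$\|A\|\le1$ and in exact arithmetic, the process makes an expected
$O(\delta^{-1}\log^{10}\frac{n}{\varepsilon\delta})$ linear solves with
matrices of the form $(A-zI)^*(A-zI)+s^2I$. For each component of the
$\varepsilon$-pseudospectrum containing $m$ eigenvalues, it returns an
approximate eigenpair in that component, with residual at most
$\varepsilon$, with probability at least $(1-\delta)m/n$. No assumption on
gaps or eigenvector conditioning is needed. A variant that uses only
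products with $A$ and $A^*$ samples the regularized spectral density, to a
prescribed total variation error, with a number of products independent
of $n$.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:introduction}

Let $A\in M_n(\CC)$ be any matrix, possibly nonnormal or defective. For a
shift $z\in\CC$ and a nonzero vector $u$, put
\[
    r(z,u)=\frac{\|(A-zI)u\|}{\|u\|},\qquad
    \rho_A(u)=\min_{z\in\CC}r(z,u)^2 .
\]
Shen~\cite{Shen} proved that the squared Rayleigh residual $\rho_A$ has no
local minima other than the eigenlines, and proposed to compute the spectrum
of a normal matrix in parallel, by running the gradient flow of $\rho_A$ from
many independent Haar vectors. That paper also isolates two obstacles:
trajectories may linger near saddles, and the eigenvalues are not reached
equally often. The second obstacle can be severe. For
$A=\diag(1,0,\dots,0)$ and $\|u\|=1$ we have $\rho_A=p(1-p)$ with
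$p=|u_1|^2$. The gradient flow finds the eigenvalue $1$ only if $p>1/2$ at
the start, and this has probability $2^{1-n}$.

We show that the following procedure removes both obstacles, for all
matrices at once:
\begin{enumerate}
    \item Draw a Haar vector $u(0)$ and an independent uniform point
    $\zeta(0)$ of the Riemann sphere.
    \item Increase $\tau$ from $0$, moving $\zeta$ and $u$ so that the
    vector $\bigl(u,(\tau A-\zeta I)u\bigr)\in\CC^{2n}$ has the least
    possible speed at each instant.
    \item Return the shift $z=\zeta/\tau$ and the vector $u$.
\end{enumerate}
In the time $t=\log\tau$ this is the Levenberg--Marquardt
flow~\cite{Levenberg,Marquardt} for $(A-zI)u=0$, with damping $e^{-2t}$ on
the vector variable. By Theorem~\ref{thm:basins}, \emph{an eigenvalue of
algebraic multiplicity $m$ is reached with probability exactly $m/n$}.
Moreover, the residual never increases, and with probability at least
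$1-\delta$ it stays below $\sqrt{n/\delta}\,e^{-t}$ for all $t$.

Equal basins are useful only if the ensemble can be generated cheaply. Call
an application of $((A-zI)^*(A-zI)+s^2I)^{-1}$ to one vector a \emph{damped
solve}. For $\|A\|\le1$, Theorem~\ref{thm:sampler} and
Corollary~\ref{cor:coverage} give an algorithm that makes an expected
\[
    O\Bigl(\delta^{-1}\log^{10}\frac{n}{\varepsilon\delta}\Bigr)
\]
damped solves and reaches \emph{every} component of the
$\varepsilon$-pseudospectrum with at least $1-\delta$ times its fair
probability. Outside the solver it stores a bounded number of vectors, and it
computes no determinants, traces or spectral projectors. Thus $O(n\log n)$
runs, with no deflation or communication between them, cover the spectrum.
All costs refer to exact arithmetic, and the exponent $10$ is not optimized.

Two lines of earlier work are close to ours. The first is geometric. In one
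complex variable, gradient flows of logarithmic potentials have basins of
equal area~\cite{NSV,HPZ}. Applied to a matrix, they would require the
logarithmic derivative of its characteristic polynomial. In higher dimension,
orthogonal motion through a family of complex varieties is known to be
symplectic; see, for example,~\cite{HaradaKaveh}. Kaveh~\cite{Kaveh} used
such degenerations to show that a smooth projective variety of degree $d$ has
a full symplectic packing by $d$ equal balls, following McDuff and
Polterovich~\cite{McDuffPolterovich}. Our observation is that the
Levenberg--Marquardt flow of the eigenproblem is a motion of this kind, and
that for simple spectrum its basins form such a packing.

The second line is algorithmic. For Hermitian matrices, the spectral weights
$|u_i|^2$ of a Haar vector are probabilities with mean $1/n$. This underlies
stochastic eigenvalue counts~\cite{DPS}, and a noisy version of the residual
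flow selects eigenvectors with exactly these weights~\cite{ABBH}. For
nonnormal matrices the corresponding weights are complex and can be
arbitrarily large. Random homotopies select the roots of a polynomial system
uniformly~\cite{BeltranPardo} and have been developed for
eigenpairs~\cite{ABBCS}, but they pass through dense matrices unrelated to
$A$. Banks, Garza-Vargas and Srivastava~\cite{BGVS} find one eigenvalue by
shifted inverse iteration, with polylogarithmic dependence on the eigenvector
condition number and the gap, but with no guarantee on which one is found. We
do not know of an earlier method that samples the spectrum of a general
matrix almost uniformly with polylogarithmically many solves.

Section~\ref{sec:flow} defines the flow, and Section~\ref{sec:ensemble}
computes the law of the ensemble. The basins are determined in
Section~\ref{sec:basins}. In Section~\ref{sec:flux} we show that the spectral
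density moves by a flux controlled by the density itself, with constants
independent of $n$; see Theorem~\ref{thm:flux}. This is the key to the jump
process of Section~\ref{sec:sampler}. The consequences for spectral coverage
and for matrix-free computation are drawn in Section~\ref{sec:coverage}.
Throughout, $C$ denotes absolute constants that may change from line to line.

\section{Damped residual flow}\label{sec:flow}

We first define the flow and record what it conserves and what it decreases.

\begin{definition}\label{def:flow}
For $\tau\ge0$, $\zeta\in\CC$ and $u\ne0$, put
\[
    y=(\tau A-\zeta I)u,\qquad x=(u,y)\in\CC^{2n}.
\]
The \emph{damped residual flow} chooses $(\zeta',u')$ so as to minimize
\[
    \|x'\|^2=\|u'\|^2+\|Au+(\tau A-\zeta I)u'-\zeta'u\|^2,
\]
where primes denote derivatives in $\tau$. For $\tau>0$ we write
$z(\tau)=\zeta(\tau)/\tau$ and $r(\tau)=r(z(\tau),u(\tau))$. A \emph{uniform
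start} consists of a Haar vector $u(0)$ and an independent point $\zeta(0)$
with density $\pi^{-1}(1+|\zeta|^2)^{-2}$.
\end{definition}

Put $\tau=e^t$ and $s=1/\tau$, and denote derivatives in $t$ by dots. From
now on we use the notation
\[
    B=A-zI,\qquad H=B^*B+s^2I,\qquad \widetilde H=BB^*+s^2I,
\]
together with the identities
\begin{equation}\label{eq:ridge}
    I-BH^{-1}B^*=s^2\widetilde H^{-1},\qquad
    \min_v\bigl(\|Bv-b\|^2+s^2\|v\|^2\bigr)=s^2\,b^*\widetilde H^{-1}b .
\end{equation}
Since $y=e^tBu$, the flow minimizes
\[
    \boxed{\ \|Bu+B\dot u-\dot z\,u\|^2+e^{-2t}\|\dot u\|^2 .\ }
\]
This is the Levenberg--Marquardt rule. Minimizing first in $\dot u$ and then
in $\dot z$ gives
\[
    \dot z=\frac{u^*\widetilde H^{-1}Bu}{u^*\widetilde H^{-1}u},\qquad
    \dot u=-H^{-1}B^*(B-\dot zI)u .
\]
If $z$ is the Rayleigh quotient of $u$ and $s$ is large, then
$\dot u=-s^{-2}B^*Bu+O(s^{-4})$. On projective space the leading term is a
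multiple of the gradient field of~\cite{Shen}.

The vectors $x$ lie on the cone
\[
    \mathcal C_\tau=\begin{pmatrix}I&0\\ \tau A&I\end{pmatrix}\mathcal C_0,
    \qquad
    \mathcal C_0=\{(au,bu):\ (a,b)\in\CC^2\setminus\{0\},\ u\ne0\}.
\]
Its projectivization $X_\tau\subset\CP^{2n-1}$ is a linear image of the Segre
variety $X_0\cong\CP^1\times\CP^{n-1}$, and so is a compact complex manifold
of dimension $n$. Let $\omega=\frac{i}{2\pi}\partial\bar\partial\log\|x\|^2$
be the Fubini--Study form, normalized so that $\int_{\CP^k}\omega^k=1$. On
$X_0$ it is the sum of the forms of the two factors. Hence $\omega^n/n$ is
exactly the law of a uniform start.

\begin{prop}\label{prop:basic}
The flow has the following properties.
\begin{enumerate}
    \item \emph{Global existence.} Every trajectory is defined for all
    $\tau\ge0$ and depends smoothly on the start and on $A$.
    \item \emph{Conservation of volume.} The flow induces diffeomorphisms
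    $X_0\to X_\tau$ that preserve $\omega$. In particular, after a uniform
    start the point $[x(\tau)]$ has law $\omega^n/n$ on $X_\tau$.
    \item \emph{Monotonicity.} Along every trajectory, $r(\tau)$ is
    nonincreasing and $\tau r(\tau)$ is nondecreasing.
\end{enumerate}
\end{prop}

\begin{proof}
The velocities of the curves $x(\tau)\in\mathcal C_\tau$ through a point
$x=(u,y)$ form the affine space $(0,Au)+T_x\mathcal C_\tau$. The flow is
therefore
\[
    x'=(0,Au)^\perp,
\]
where $\perp$ denotes the component orthogonal to $T_x\mathcal C_\tau$. This
equation is smooth on the whole cone and commutes with multiplication by
complex scalars. Since $x\in T_x\mathcal C_\tau$, it preserves $\|x\|$, and
by compactness its solutions are global. The points $(0,y)$ are stationary,
so no other trajectory reaches them. Hence $u$ stays nonzero and $\zeta$
stays finite. This proves the first assertion.

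Let $x(\tau,a)$ be a family of trajectories depending on a real parameter
$a$. Both $x$ and $\partial_ax$ belong to the complex subspace
$T_x\mathcal C_\tau$, so $x^*x'=0$ and $(\partial_ax)^*x'=0$. Therefore
\begin{equation}\label{eq:contact}
    (x^*\partial_ax)'
    =(x')^*\partial_ax+\partial_a(x^*x')-(\partial_ax)^*x'=0 .
\end{equation}
Thus the flow preserves the form $x^*dx$. On the unit sphere the pullback of
$\omega$ is $\frac1{2\pi i}\,d(x^*dx)$, and the second assertion follows.

Finally, normalize $\|x\|=1$ and put $h=\|y\|^2<1$. The vector $(0,u)$ is
tangent to the cone, since it arises from varying $\zeta$. Hence
$\tau x'=(0,y)^\perp$, and
\[
    0\le\tau h'=2\|(0,y)^\perp\|^2\le2\|(0,y)-hx\|^2=2h(1-h).
\]
The function $k=h/(1-h)=\tau^2r^2$ thus satisfies $0\le\tau k'\le2k$. So $k$
is nondecreasing and $k/\tau^2$ is nonincreasing.
\end{proof}

\section{The ensemble at finite time}\label{sec:ensemble}

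Conservation of volume makes the law of the ensemble explicit. We write $dz$
for area measure in integrals over $\CC$.

\begin{definition}
Let $\nu_s$ be the law of $(z,[u])$ at time $\tau=1/s$ after a uniform start.
For fixed $s$ and $z$, let $\gamma_{s,z}$ be the law of $[u]$ for
\[
    u=H^{-1}(sg_1+B^*g_2),
\]
where $g_1,g_2$ are independent standard complex Gaussian vectors. Put
\[
    W_s(z,u)=\frac{s^2}{\pi}\,\frac{u^*\widetilde H^{-1}u}{u^*Hu}.
\]
\end{definition}

By \eqref{eq:ridge}, drawing $[u]$ from $\gamma_{s,z}$ and evaluating $W_s$
takes two damped solves and $O(1)$ products with $A$ and $A^*$.

\begin{prop}\label{prop:law}
For every $A$ and every $s>0$,
\[
    \boxed{\ \nu_s(dz,du)=W_s(z,u)\,\gamma_{s,z}(du)\,dz .\ }
\]
In particular, the shift $z$ has the probability density
\begin{equation}\label{eq:mu}
    \mu_s(z)=\frac{s^2}{\pi n}\tr\bigl(H^{-1}\widetilde H^{-1}\bigr)
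    =\frac1{\pi n}\,\partial_z\partial_{\bar z}\log\det H .
\end{equation}
Under $\gamma_{s,z}$, the ratio $\xi=W_s(z,u)/\mu_s(z)$ satisfies
\begin{equation}\label{eq:xi}
    \EE\xi=1,\qquad \EE e^{\xi/2}\le2,\qquad \EE\sqrt\xi\ge2^{-1/2}.
\end{equation}
\end{prop}

\begin{proof}
Up to a null set, $X_{1/s}$ is the disjoint union of the projective spaces
$\PP(\Gamma_z)$, where
\[
    \Gamma_z=\{(su,Bu):u\in\CC^n\}.
\]
The derivative of $(su,Bu)$ in $z$ is $(0,-u)$. By \eqref{eq:ridge}, its
squared distance from $\Gamma_z$ is $s^2u^*\widetilde H^{-1}u$, while
$\|(su,Bu)\|^2=u^*Hu$. Split the tangent space of $X_{1/s}$ into the tangent
space of the fiber $\PP(\Gamma_z)$ and its orthogonal complement. On the
complement, $\omega$ equals $W_s$ times the area form in $z$. Hence
$\omega^n/n$ is the product of $W_s\,dz$ and the uniform probability measure
$\omega^{n-1}$ on the fiber. For $u=H^{-1}(sg_1+B^*g_2)$, the vector
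$(su,Bu)$ is the orthogonal projection of $(g_1,g_2)$ onto $\Gamma_z$. So the
uniform measure on the fiber is $\gamma_{s,z}$, which proves the first
formula.

The same vector $u$ has the law of $H^{-1/2}g$ with $g$ standard Gaussian in
$\CC^n$, and then
\[
    W_s=\frac{s^2}{\pi}\,
    \frac{g^*H^{-1/2}\widetilde H^{-1}H^{-1/2}g}{\|g\|^2}.
\]
Averaging gives the first expression for $\mu_s$. Since
$\partial_zH=-B^*$, $\partial_{\bar z}H=-B$ and
$\partial_z\partial_{\bar z}H=I$, we have
$\partial_z\partial_{\bar z}\log\det H=\tr H^{-1}(I-BH^{-1}B^*)$, which gives
the second.

In a suitable orthonormal basis, $\xi=n\sum_ia_i|g^{(i)}|^2/\|g\|^2$ with
$a_i\ge0$ and $\sum_ia_i=1$. This is the conditional expectation of
$\sum_ia_i|g^{(i)}|^2$ given $g/\|g\|$, and the variables $|g^{(i)}|^2$ are
exponential with mean one. Jensen's inequality yields $\EE e^{\xi/2}\le2$ and
$\EE\xi^2\le2$. The last bound follows from H\"older's inequality in the form
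$1=\EE\xi\le(\EE\sqrt\xi)^{2/3}(\EE\xi^2)^{1/3}$.
\end{proof}

If $\|A\|\le1$ and $s\le1$, the singular values of $B$ lie between
$(|z|-1)_+$ and $|z|+1$. Consequently
\begin{equation}\label{eq:Wbounds}
    \frac{s^2}{9\pi(1+|z|^2)^2}\le W_s(z,u)\le
    \frac{s^2}{\pi\bigl((|z|-1)_+^2+s^2\bigr)^2},
\end{equation}
and the same bounds hold for $\mu_s(z)$.

\begin{rem}
The density \eqref{eq:mu} is the standard regularization of the eigenvalue
distribution, or Brown measure; see Haagerup and
Schultz~\cite{HaagerupSchultz}. For normal $A$ it is the empirical eigenvalue
distribution convolved with $\pi^{-1}s^2(|z|^2+s^2)^{-2}$.
\end{rem}

\begin{ex}\label{ex:jordan}
For the nilpotent $2\times2$ Jordan block, $\det H=(|z|^2+s^2)^2+s^2$, and
\eqref{eq:mu} gives
\[
    \nu_s\{|z|\le a\}=\frac{a^2(a^2+s^2)}{(a^2+s^2)^2+s^2}.
\]
For small $s$ the shifts lie at distance of order $\sqrt s$ from the
eigenvalue. When $s$ is halved, they move much farther than $s$. A sampler
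that works for all matrices must therefore allow steps of many different
lengths.
\end{ex}

\section{Basins of attraction for arbitrary matrices}\label{sec:basins}

The \emph{basin} $\mathcal B_\lambda\subset X_0$ of an eigenvalue $\lambda$
is the set of starts for which $z(\tau)\to\lambda$ and $r(\tau)\to0$.
Probabilities in this section refer to a uniform start.

\begin{thm}\label{thm:basins}
Let $A\in M_n(\CC)$ be arbitrary.
\begin{enumerate}
    \item If $\lambda$ is an eigenvalue of algebraic multiplicity
    $m_\lambda$, then
    \[
        \boxed{\ \PP(\mathcal B_\lambda)=\frac{m_\lambda}{n}.\ }
    \]
    \item For every $k>0$,
    \[
        \boxed{\ \PP\Bigl\{r(\tau)\le\frac k\tau\ \text{ for all }\tau>0\Bigr\}
        \ge\Bigl(\frac{k^2}{1+k^2}\Bigr)^n\ge1-\frac n{k^2}.\ }
    \]
    The first inequality is an equality if the spectrum is simple.
\end{enumerate}
\end{thm}

We begin with a simple eigenvalue, near which the flow can be continued up to
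$\tau=\infty$. Let
$\omega_{\CC^n}=\frac{i}{2\pi}\partial\bar\partial\log(1+\|y\|^2)$. With this
form, $\CC^n$ is symplectomorphic to an open ball.

\begin{lem}\label{lem:ball}
Let $\lambda$ be a simple eigenvalue with unit eigenvector $e$. There is a
smooth injective map $\Psi_\lambda:\CC^n\to\mathcal B_\lambda$ with
$\Psi_\lambda^*\omega=\omega_{\CC^n}$, such that the trajectory starting at
$\Psi_\lambda(y)$ satisfies $[u(\tau)]\to[e]$ and $\tau r(\tau)\to\|y\|$.
\end{lem}

\begin{proof}
Consider the map $(z,u)\mapsto(A-zI)u$ on $\CC\times(e+e^\perp)$. Its
derivative at $(\lambda,e)$ is $(a,v)\mapsto(A-\lambda I)v-ae$, which is
invertible because $\lambda$ is algebraically simple. Let
$F\mapsto(\hat z(F),\hat u(F))$, $\|F\|<c$, be the local holomorphic inverse.
The maps
\[
    y\longmapsto[\,\hat u(sy):y\,]\in\CP^{2n-1},\qquad |s|\,\|y\|<c,
\]
form a family of holomorphic embeddings that is smooth in $s$, including at
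$s=0$. For $s>0$ the map is a chart of $X_{1/s}$, in which $z=\hat z(sy)$.
For $s=0$ it is $y\mapsto[e:y]$, and it pulls $\omega$ back to
$\omega_{\CC^n}$.

The condition that the velocity be orthogonal to the moving manifold does not
depend on the parametrization of time. In these charts it is an ordinary
differential equation for $y(s)$ that is smooth at $s=0$. Given $y\in\CC^n$,
solve this equation with $y(0)=y$ up to a small $s>0$, and then follow the
flow backward from $\tau=1/s$ to $\tau=0$. Call the resulting point
$\Psi_\lambda(y)$. By uniqueness and smooth dependence of solutions,
$\Psi_\lambda$ is well defined, smooth and injective. The computation
\eqref{eq:contact} applies along the whole path, so
$\Psi_\lambda^*\omega=\omega_{\CC^n}$. Finally, as $s\to0$ we have
$\hat z(sy(s))\to\lambda$, $\hat u(sy(s))\to e$ and
$\tau r=\|y(s)\|/\|\hat u(sy(s))\|\to\|y\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:basins}]
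Suppose first that the spectrum is simple. The $n$ sets $\Psi_\lambda(\CC^n)$
are disjoint. Each has probability $\frac1n\int\omega_{\CC^n}^n=\frac1n$, so
together they have full measure. Since $\tau r(\tau)$ is nondecreasing, its
supremum on the trajectory from $\Psi_\lambda(y)$ equals $\|y\|$. The second
assertion, with equality, now follows from
\[
    \int_{\|y\|\le k}\omega_{\CC^n}^n=\Bigl(\frac{k^2}{1+k^2}\Bigr)^n .
\]
The lower bound $1-n/k^2$ follows from Bernoulli's inequality.

A general $A$ is a limit of matrices with simple spectrum. For a fixed start
and a fixed $\tau$, the number $r(\tau)$ is continuous in $A$. Fatou's lemma
gives
\[
    \PP\{\tau r(\tau)>k\}\le1-\Bigl(\frac{k^2}{1+k^2}\Bigr)^n .
\]
These events increase with $\tau$, and letting $\tau\to\infty$ proves the
second assertion.

In particular, $r(\tau)\to0$ almost surely. On this event
$\sigma_{\min}(A-z(\tau)I)\to0$, so the continuous path $z(\tau)$ approaches
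the finite spectrum and must converge to one eigenvalue. Hence $\mu_s$
converges weakly to $\sum_\lambda\PP(\mathcal B_\lambda)\delta_\lambda$ as
$s\to0$. On the other hand, $\log\det H$ decreases to
$\log|\det(A-zI)|^2$, and so converges to it in $L^1_{\rm loc}$. By
\eqref{eq:mu}, $\mu_s$ converges in the sense of distributions to
$\frac1n\sum_\lambda m_\lambda\delta_\lambda$. Comparing the two limits
proves the first assertion.
\end{proof}

\section{Flux of the spectral density}\label{sec:flux}

We make no claim about the cost of integrating the flow numerically. Instead,
we will sample $\nu_s$ by random jumps, and for this we need to know how mass
moves as $s$ varies. From now on $\|A\|\le1$ and $0<s\le1$.

\begin{thm}\label{thm:flux}
We have $|s\,\partial_s\mu_s|\le2\mu_s$. Moreover, there is a real function
$\Theta_s(z,z')=-\Theta_s(z',z)$ such that
\[
    \boxed{\ s\,\partial_s\mu_s(z)=\int_\CC\Theta_s(z,z')\,dz',\qquad
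    |\Theta_s(z,z')|\le\frac2\pi\,
    \frac{\sqrt{\mu_s(z)\mu_s(z')}}{|z-z'|^2}.\ }
\]
For $|z-z'|\le s$ we also have $|\Theta_s(z,z')|\le C\mu_s(z)/(s|z-z'|)$.
\end{thm}

The proof writes $\partial_s\mu_s$ as a sum of Jacobians. The passage from a
Jacobian to an antisymmetric singular kernel is the commutator device of
Coifman, Lions, Meyer and Semmes~\cite{CLMS}.

\begin{proof}
Put
\[
    V=\begin{pmatrix}sI\\B\end{pmatrix},\qquad
    N=-\frac1s\begin{pmatrix}0&0\\I&0\end{pmatrix},\qquad
    J=\begin{pmatrix}I&0\\0&-I\end{pmatrix}.
\]
Let $P=VH^{-1}V^*$ be the orthogonal projection onto $\Gamma_z$, and let
$K=\partial_zP$, so that $K^*=\partial_{\bar z}P$. We have $\partial_zV=NV$
and $\partial_{\bar z}V=0$. Differentiating $PV=V$ in $\bar z$ gives
$K^*P=0$, that is, $PK=0$. Differentiating it in $z$ gives $KP=(I-P)NP$.
Since $K=\partial_z(P^2)=KP+PK$, we obtain
\begin{equation}\label{eq:K}
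    PK=0,\qquad K=KP=(I-P)NP .
\end{equation}
Together with \eqref{eq:ridge}, this yields
\begin{equation}\label{eq:Knorm}
    \|K\|_F^2=\tr\bigl(H^{-1}(NV)^*(I-P)NV\bigr)
    =\tr H^{-1}(I-BH^{-1}B^*)=\pi n\,\mu_s .
\end{equation}

Next let $Y=\partial_z\partial_{\bar z}P$, a Hermitian matrix.
Differentiating $PK=0$ in $\bar z$ gives $PY=-K^*K$, and hence also
$YP=-K^*K$. Differentiating $K=KP$ gives $Y=YP+KK^*$. Thus $Y=[K,K^*]$. Now
\[
    s\,\partial_s\log\det H=2s^2\tr H^{-1}=n+\tr(JP),
\]
so \eqref{eq:mu} implies
\begin{equation}\label{eq:jac}
    s\,\partial_s\mu_s=\frac1{\pi n}\tr\bigl(J[K,K^*]\bigr).
\end{equation}
By \eqref{eq:Knorm}, the right side is at most $2\mu_s$ in absolute value.

Apply the Cauchy--Pompeiu formula to $P$ on a large disk and differentiate in
$z$. As the radius grows, the boundary term tends to zero because $P$ is
bounded. The area integral converges at infinity because $K\in L^2(\CC)$ by
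\eqref{eq:Knorm}. We get
\[
    K(z)=-\frac1\pi\,\mathrm{p.v.}\!\int_\CC\frac{K(z')^*}{(z-z')^2}\,dz' .
\]
Substituting this for the first entry of the commutator in \eqref{eq:jac}
gives the asserted identity, as a principal value, with
\[
    \Theta_s(z,z')=\frac1{\pi^2n}\,
    \Rea\frac{\tr\bigl(J[K(z)^*,K(z')^*]\bigr)}{(z-z')^2}.
\]
This kernel is antisymmetric. The trace is at most
$2\|K(z)\|_F\|K(z')\|_F$ in absolute value, which gives the boxed bound.

Finally, the derivative of $P$ in any unit direction has Frobenius norm at
most $2\|K\|_F$. By \eqref{eq:K}, that of $K$ has Frobenius norm at most
$4\|K\|_F/s$. For $|z-z'|\le s$, Gronwall's inequality gives
\[
    \|K(z')-K(z)\|_F\le C\,\frac{|z-z'|}{s}\,\|K(z)\|_F .
\]
The commutator does not change if $K(z')$ is replaced by $K(z')-K(z)$. This
proves the last bound, and shows that the integral converges absolutely.
\end{proof}

\begin{definition}
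For $R>1$, let
\[
    q_R(z)=\frac{\mathbf 1\{1/R\le|z|\le R\}}{4\pi|z|^2\log R}.
\]
This is the density of a step with uniform direction and log-uniform length.
For bounded measurable $f:\CC\to\mathbb R$, put
\[
    D_s(f)=\iint|f(z)-f(z')|\sqrt{\mu_s(z)\mu_s(z')}\;q_R(z-z')\,dz\,dz' .
\]
\end{definition}

\begin{cor}\label{cor:flux}
Let $R\ge e/s$, and let $f:\CC\to[0,1]$ be measurable. Then
\begin{align}
    \Bigl|s\,\partial_s\!\int f\mu_s\,dz\Bigr|
    &\le4\log R\cdot D_s(f)+\frac C{sR},\label{eq:move}\\
    \iint|f(z)-f(z')|\,\mu_1(z)\mu_1(z')\,dz\,dz'
    &\le C\log R\cdot D_1(f)+\frac CR.\label{eq:top}
\end{align}
\end{cor}

\begin{proof}
By \eqref{eq:Wbounds}, $\mu_s(z)\le C|z|^{-4}$ for $|z|\ge2$. With H\"older's
inequality on the disk $|z|\le2$, this gives $\int\mu_s^{2/3}\le C$. Young's
convolution inequality then yields
\begin{equation}\label{eq:tail}
    \iint_{|z-z'|>R}\frac{\sqrt{\mu_s(z)\mu_s(z')}}{|z-z'|^2}\,dz\,dz'
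    \le\|\sqrt{\mu_s}\|_{4/3}^2
    \Bigl(\int_{|z|>R}\frac{dz}{|z|^4}\Bigr)^{1/2}\le\frac CR .
\end{equation}
By the last bound of Theorem~\ref{thm:flux}, the integral of $|\Theta_s|$
over $|z-z'|<1/R$ is at most $C/(sR)$. In the remaining range,
\[
    |\Theta_s(z,z')|\le8\log R\,\sqrt{\mu_s(z)\mu_s(z')}\;q_R(z-z'),
\]
which is integrable by the Cauchy--Schwarz inequality. So
$\Theta_s\in L^1(\CC^2)$. The bound $|s\,\partial_s\mu_s|\le2\mu_s$ permits
differentiation under the integral, and antisymmetry gives
\[
    s\,\partial_s\!\int f\mu_s\,dz
    =\frac12\iint\bigl(f(z)-f(z')\bigr)\Theta_s(z,z')\,dz\,dz' .
\]
Splitting this integral into the three ranges proves \eqref{eq:move}.

For \eqref{eq:top}, note that $\mu_1(z)\le C(1+|z|^2)^{-2}$ and
$|z-z'|^2\le(1+|z|^2)(1+|z'|^2)$. Therefore
\[
    \mu_1(z)\mu_1(z')\le C\,\frac{\sqrt{\mu_1(z)\mu_1(z')}}{|z-z'|^2}.
\]
This handles the middle range, and also the range $|z-z'|>R$ by
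\eqref{eq:tail}. The range $|z-z'|<1/R$ contributes at most $C/R^2$, since
$\mu_1$ is bounded.
\end{proof}

\section{Sampling the ensemble by random jumps}\label{sec:sampler}

The sampler combines three known devices. The damping is part of the state,
as in simulated tempering~\cite{MarinariParisi}. The density $\mu_s$ is
replaced by its unbiased estimate $W_s$, as in pseudo-marginal
methods~\cite{AndrieuRoberts}. Jumps are weighted by the square root of the
density ratio, as in~\cite{Zanella}, which matches the geometric mean in
Theorem~\ref{thm:flux}. These rates can be very large, so we cap them. The
cap destroys reversibility, but we will see that it cannot take much
probability away from any set, however small that set is.

\begin{definition}\label{def:sampler}
Fix $s\le1/2$ and parameters $R\ge e/s$ and $T,M>0$. Put
\[
    L=\lceil\log_2(1/s)\rceil,\qquad s_j=s^{j/L},\qquad
    p_0=p_L=\frac{L}{3L-1},\qquad p_j=\frac1{3L-1}\quad(0<j<L).
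\]
A \emph{state} is a triple $x=(j,z,[u])$ with $0\le j\le L$. Its
\emph{weight} is $w(x)=p_jW_{s_j}(z,u)$.

A \emph{proposal} $x'=(j',z',[u'])$ from $x$ is made as follows. With
probability $1/4$ each, keep $(j,z)$, add to $z$ a step with density $q_R$,
increase $j$ by one, or decrease $j$ by one. A move out of $\{0,\dots,L\}$ is
replaced by keeping $(j,z)$. In every case draw a fresh $[u']$ from
$\gamma_{s_{j'},z'}$. The \emph{sampler} is:
\begin{enumerate}
    \item Put $j=0$. Draw $z$ with density $\pi^{-1}(1+|z|^2)^{-2}$, and
    draw $[u]$ from $\gamma_{1,z}$.
    \item Make a Poisson number of successive proposals, with mean $MT$.
    Accept each with probability
    \[
        \min\Bigl\{1,\frac1M\sqrt{\frac{w(x')}{w(x)}}\Bigr\}.
    \]
    \item If $j=L$, return $(z,[u])$. Otherwise start again.
\end{enumerate}
\end{definition}

\begin{thm}\label{thm:sampler}
Let $s,\delta,\beta\in(0,1/2]$. There are parameters $R,T,M$, depending only
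on $s,\delta,\beta$, such that the following holds for every $n$ and every
$A\in M_n(\CC)$ with $\|A\|\le1$. The output of the sampler satisfies
\[
    \boxed{\ \PP\{(z,[u])\in S\}\ge(1-\delta)\,\nu_s(S)-\beta\ }
\]
for all measurable $S$, and the expected number of damped solves is
$O\bigl(\delta^{-1}\log^{10}\frac1{s\beta}\bigr)$.
\end{thm}

Let $\mathfrak m$ be the measure on states that equals
$\gamma_{s_j,z}(du)\,dz$ on level $j$, and let $Q$ be the proposal kernel.
The measure $\mathfrak m(dx)Q(x,dx')$ is symmetric. By
Proposition~\ref{prop:law}, $\Pi=w\,\mathfrak m$ is a probability measure
whose restriction to level $j$ is $p_j\nu_{s_j}$. Define the symmetric
measure
\[
    \mathcal F(dx,dx')=\sqrt{w(x)w(x')}\;\mathfrak m(dx)\,Q(x,dx').
\]
The flux bound says that $\mathcal F$ has no narrow bottleneck, in the
following sense.

\begin{prop}\label{prop:cheeger}
Let $\Lambda=C_0L\log R$ and $\eta=C_0L/(sR)$, where $C_0\ge1$ is a
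sufficiently large absolute constant. For every measurable function $f$ of
the state with values in $[0,1]$,
\begin{align}
    \iint|f(x)-f(x')|\,\Pi(dx)\Pi(dx')
    &\le\Lambda\int|f(x)-f(x')|\,d\mathcal F+\eta,\label{eq:cheeger}\\
    \Var_\Pi f
    &\le10\Lambda^2\int|f(x)-f(x')|^2\,d\mathcal F+4\eta.\label{eq:poincare}
\end{align}
\end{prop}

\begin{proof}
\emph{Functions of $(j,z)$.} Let $\bar f(x)=f_j(z)$ take values in $[0,1]$,
and put
\[
    G(\bar f)=\sum_{j=0}^{L}D_{s_j}(f_j)
    +\sum_{j=0}^{L-1}\int|f_{j+1}-f_j|\sqrt{\mu_{s_j}\mu_{s_{j+1}}}\,dz .
\]
We claim that
\begin{equation}\label{eq:base}
    \iint|\bar f(x)-\bar f(x')|\,\Pi(dx)\Pi(dx')
    \le C\log R\cdot G(\bar f)+\frac{CL}{sR}.
\end{equation}
By integration over the level sets of $\bar f$, it suffices to prove this for
indicator functions. Put $a_j=\int f_j\mu_{s_j}\,dz$ and $a=\sum_jp_ja_j$.
The left side of \eqref{eq:base} is then $2a(1-a)$, and
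\[
    a(1-a)\le a_0(1-a_0)+\sum_{j=0}^{L-1}|a_{j+1}-a_j| .
\]
The first term is bounded by \eqref{eq:top}. For $\sigma\in[s_{j+1},s_j]$,
the first assertion of Theorem~\ref{thm:flux} gives
$\mu_\sigma\le4\mu_{s_j}$, and hence $D_\sigma\le4D_{s_j}$. Integrating
\eqref{eq:move} over this interval, we obtain
\[
    |a_{j+1}-a_j|\le2\int|f_{j+1}-f_j|\sqrt{\mu_{s_j}\mu_{s_{j+1}}}\,dz
    +C\log R\cdot D_{s_j}(f_j)+\frac C{sR}.
\]
Summing over $j$ proves \eqref{eq:base}.

\emph{General functions.} Write $I_1=\int|f(x)-f(x')|\,d\mathcal F$. Below,
$\EE$ averages over independent $[u]$ and $[u']$, with $(j,z)$ and $(j',z')$
fixed, and $\xi,\xi'$ are the ratios from \eqref{eq:xi}. Define
\[
    \bar f(x)=f_j(z)=\frac{\EE[\sqrt\xi\,f(x)]}{\EE\sqrt\xi}.
\]
By \eqref{eq:xi},
\[
    |f_j(z)-f_{j'}(z')|\le2\,\EE\bigl[\sqrt{\xi\xi'}\,|f(x)-f(x')|\bigr].
\]
Since $w=p_j\mu_{s_j}\xi$ and $p_j\ge1/(3L)$, and each type of move has
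probability $1/4$, this gives $G(\bar f)\le24L\,I_1$.

It remains to compare $f$ with $\bar f$. Considering the cases
$\xi\le4\log R$ and $\xi>4\log R$, we see that
\[
    \xi\le2\sqrt{\log R}\,\sqrt\xi+\frac4R\,e^{\xi/2}.
\]
Hence, with $(j',z')=(j,z)$,
\[
    \EE\bigl[\xi\,|f-\bar f|\bigr]
    \le\sqrt{8\log R}\;\EE\bigl[\sqrt{\xi\xi'}\,|f(x)-f(x')|\bigr]+\frac8R .
\]
Integrate against $p_j\mu_{s_j}\,dz$ and sum over $j$. The moves that keep
$(j,z)$ have probability at least $1/4$, so
\[
    \int|f-\bar f|\,d\Pi\le4\sqrt{8\log R}\;I_1+\frac8R .
\]
Now \eqref{eq:cheeger} follows from \eqref{eq:base} and the triangle
inequality.

\emph{The variance.} We adapt the usual Cheeger argument~\cite{LawlerSokal}
so that the size of the rates does not enter. Subtract a median from $f$, and
put $I_2=\int|f(x)-f(x')|^2\,d\mathcal F$. The functions $f_+^2$ and $f_-^2$
take values in $[0,1]$, and each vanishes on a set of $\Pi$-measure at least
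$1/2$. Applying \eqref{eq:cheeger} to both and adding, we get
\[
    \|f\|^2\le\Lambda\int|f(x)-f(x')|\bigl(|f(x)|+|f(x')|\bigr)\,d\mathcal F
    +2\eta,
\]
where the norm is that of $L^2(\Pi)$. Let $\hat x$ be whichever of $x,x'$ has
the larger weight. Then $|f(x)|+|f(x')|\le2|f(\hat x)|+|f(x)-f(x')|$.
Moreover, $\sqrt{w(x)w(x')}\le w(\hat x)$, so
$\int f(\hat x)^2\,d\mathcal F\le2\|f\|^2$. By the Cauchy--Schwarz
inequality,
\[
    \|f\|^2\le\Lambda I_2+2\sqrt2\,\Lambda\|f\|\sqrt{I_2}+2\eta
    \le\tfrac12\|f\|^2+5\Lambda^2I_2+2\eta .
\]
This proves \eqref{eq:poincare}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sampler}]
Put $k=k(x,x')=\sqrt{w(x')/w(x)}$. Step~2 of the sampler runs, for time $T$,
the Markov process with jump rates $\min\{M,k\}\,Q(x,dx')$. We compare it
with the uncapped process, whose generator is
\[
    \mathcal Lf(x)=\int k\,\bigl(f(x')-f(x)\bigr)\,Q(x,dx').
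\]
By \eqref{eq:Wbounds}, and since $|z-z'|\le R$, the function $k$ is bounded.
So $\mathcal L$ is a bounded operator. It is self-adjoint on $L^2(\Pi)$, and
$-2\langle f,\mathcal Lf\rangle=\int|f(x)-f(x')|^2\,d\mathcal F$.

By \eqref{eq:Wbounds}, the law produced by Step~1 has a density
$h_0\le9/p_0\le27$ with respect to $\Pi$. At time $t$ the uncapped process
has density $h_t=e^{t\mathcal L}h_0$, and $0\le h_t\le27$. By
\eqref{eq:poincare}, the variance $v(t)$ of $h_t/27$ satisfies
$v'\le-(v-4\eta)/(10\Lambda^2)$. Therefore
\[
    \|h_T-1\|_{L^1(\Pi)}\le27\bigl(e^{-T/(10\Lambda^2)}+4\eta\bigr)^{1/2}.
\]
Choose
\[
    R=\frac{C_1L}{s\beta^2},\qquad
    T=C_1\Lambda^2\log\frac1\beta,\qquad M=\frac{28T}{\delta},
\]
with an absolute constant $C_1$ so large that
$\|h_T-1\|_{L^1(\Pi)}\le\beta/6$.

Let $\tilde h_t$ be the density of the capped process with respect to $\Pi$.
By the symmetry of $\mathfrak m(dx)Q(x,dx')$, its forward equation is
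\[
    \partial_t\tilde h_t(x)=\int\Bigl(\min\{Mk^2,k\}\,\tilde h_t(x')
    -\min\{M,k\}\,\tilde h_t(x)\Bigr)Q(x,dx').
\]
Consider the operator
\[
    \mathcal L_-f(x)=\int\Bigl(\min\{Mk^2,k\}\,f(x')-k\,f(x)\Bigr)Q(x,dx').
\]
It generates a positivity-preserving semigroup with
$e^{t\mathcal L_-}1\le1$. The forward equation gives
$\partial_t\tilde h_t\ge\mathcal L_-\tilde h_t$. Since $k-Mk^2\le1/(4M)$ for
all $k$, we also have
\[
    \partial_th_t=\mathcal Lh_t\le\mathcal L_-h_t+\frac{27}{4M}.
\]
Duhamel's formula for $h_t-\tilde h_t$ yields the pointwise bound
\[
    \tilde h_T\ge h_T-\frac{27T}{4M}\ge h_T-\frac\delta4 .
\]
Thus the state $x_T$ at the end of Step~2 satisfies
\[
    \PP\{x_T\in E\}\ge\Bigl(1-\frac\delta4\Bigr)\Pi(E)-\frac\beta6
\]
for every measurable set $E$.

Apply this to $E=\{L\}\times S$ and to the complement of level $L$. Since
$p_L\ge1/3$,
\[
    \PP\{x_T\in\{L\}\times S\}
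    \ge p_L\Bigl(\Bigl(1-\frac\delta4\Bigr)\nu_s(S)-\frac\beta2\Bigr),
    \qquad
    \PP\{j=L\}\le p_L\Bigl(1+\frac{3\delta}4+\frac\beta2\Bigr).
\]
The probability that the output lies in $S$ is the quotient of these two
probabilities, and so is at least $(1-\delta)\nu_s(S)-\beta$.

Taking $S$ to be the whole space shows that each attempt succeeds with
probability at least $1/5$. A proposal costs two damped solves. By Wald's
identity, the expected total is $O(MT)=O(T^2/\delta)$. Each of $L$, $\log R$
and $\log(1/\beta)$ is $O(\log\frac1{s\beta})$, so
$T=O(\log^5\frac1{s\beta})$.
\end{proof}

\section{Spectral coverage and matrix-free sampling}\label{sec:coverage}

The additive error $\beta$ in Theorem~\ref{thm:sampler} enters the cost only
through its logarithm. We can therefore make it smaller than the share of a
single eigenvalue. Recall that the $\varepsilon$-pseudospectrum of $A$ is the
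set $\{z:\sigma_{\min}(A-zI)\le\varepsilon\}$, and that each of its connected
components contains an eigenvalue.

\begin{cor}[Coverage of the spectrum]\label{cor:coverage}
Let $\|A\|\le1$ and $\varepsilon,\delta\in(0,1/2]$. With parameters depending
only on $n,\varepsilon,\delta$, the sampler makes an expected
$O(\delta^{-1}\log^{10}\frac n{\varepsilon\delta})$ damped solves and has the
following property. If a component $\Omega$ of the
$\varepsilon$-pseudospectrum contains $m$ eigenvalues, counted with algebraic
multiplicity, then
\[
    \boxed{\ \PP\bigl\{z\in\Omega,\ \|Au-zu\|\le\varepsilon\|u\|\bigr\}
    \ge(1-\delta)\,\frac mn .\ }
\]
In particular, for $\delta=1/2$ and $0<p<1$, a total of
$\lceil2n\log(n/p)\rceil$ independent runs produces such a pair in every
component with probability at least $1-p$.
\end{cor}

\begin{proof}
Let $S$ be the displayed event, and put $s=\varepsilon\sqrt\delta/(2n)$.
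Consider a trajectory of the flow with $r(1/s)\le\varepsilon$. By
monotonicity of the residual, $z(\tau)$ stays in the pseudospectrum for all
$\tau\ge1/s$. If it converges to an eigenvalue in $\Omega$, then
$z(1/s)\in\Omega$. Theorem~\ref{thm:basins}, with $k=\varepsilon/s$,
therefore gives
\[
    \nu_s(S)\ge\frac mn-\frac{ns^2}{\varepsilon^2}=\frac mn-\frac\delta{4n}.
\]
Apply Theorem~\ref{thm:sampler} with relative error $\delta/2$ and
$\beta=\delta/(4n)$. The output lies in $S$ with probability at least
$(1-\delta/2)m/n-\delta/(2n)\ge(1-\delta)m/n$. The last statement follows
from a union bound over at most $n$ components.
\end{proof}

If the spectrum is simple and $\varepsilon$ is small enough to separate the
eigenvalues, each eigenvalue is thus found with probability at least
$(1-\delta)/n$.

The cost of a damped solve depends on the structure of $A$. When only
products with $A$ and $A^*$ are available, the solves can be done
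iteratively, and the regularized spectrum can be sampled with a number of
products that does not depend on $n$.

\begin{cor}[Matrix-free sampling]\label{cor:matvec}
Let $\|A\|\le1$ and $s,\delta\in(0,1/2]$. With an expected
\[
    O\Bigl(\frac1{s\delta}\log^{11}\frac1{s\delta}\Bigr)
\]
products with $A$ and $A^*$, and storage for $O(1)$ vectors, one can compute
a number $z$ and a unit vector $v$ with the following properties. The law of
$z$ is within $\delta$ of $\mu_s$ in total variation, and
$\|Av-zv\|\le12s/\sqrt\delta$ with probability at least $1-2\delta$.
\end{cor}

\begin{proof}
Run the sampler with both error parameters equal to $\delta/4$. With exact
solves, the law of $z$ is within $\delta/2$ of $\mu_s$. On level $j$, the
spectra of $H$ and $\widetilde H$ lie in the known interval
\[
    \bigl[(|z|-1)_+^2+s_j^2,\ (|z|+1)^2+s_j^2\bigr],
\]
whose endpoints have ratio $O(s^{-2})$. Chebyshev iteration~\cite{Saad}
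applies either inverse with relative error $\alpha$ using
$O(s^{-1}\log(1/\alpha))$ products. For $\alpha$ below a small multiple of
$s^2$, each weight then has relative error $O(\alpha s^{-2})$, and each
acceptance probability changes by $O(\alpha s^{-2})$. Run the exact and the
inexact sampler with the same random numbers. They return different $z$ with
probability at most $O(\alpha s^{-2})$ times the expected number of
proposals. This is at most $\delta/2$ for $\alpha=(s\delta)^C$.

To construct $v$, put $b=4s/\sqrt\delta$. Let $\sigma_1,\dots,\sigma_n$ be
the singular values of $B$, and let $\theta(z)$ be the fraction of them that
do not exceed $b$. By \eqref{eq:mu},
\[
    \mu_s(z)=\frac1{\pi n}\sum_{i,l}
    \frac{c_{il}\,s^2}{(\sigma_i^2+s^2)(\sigma_l^2+s^2)},
\]
where $(c_{il})$ is the doubly stochastic matrix of squared overlaps of right
and left singular vectors. If $\sigma>b$, then
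$\sigma^2+s^2\ge(\sigma^2+b^2)/2$. The terms in which at least one singular
value is at most $b$ have total weight $\sum c_{il}\le2n\theta(z)$. Hence
\[
    \mu_s(z)\le\frac{4s^2}{b^2}\,\mu_b(z)+\frac{2\theta(z)}{\pi s^2}.
\]
Here $\mu_b$ is a probability density, and $\theta$ vanishes for $|z|>1+b$.
So the set $\{\theta\le\theta_0\}$, where $\theta_0=\delta s^2/(8(1+b)^2)$,
has $\mu_s$-measure at most $\delta/2$.

Let $\varphi$ be a polynomial with $\varphi\ge1$ on $[0,b^2]$ and
$|\varphi|\le\alpha$ on $[4b^2,(2+b)^2]$. A rescaled Chebyshev polynomial of
degree $O(s^{-1}\log(1/\alpha))$ has these properties; if the second interval
is empty, take $\varphi=1$. Draw a standard complex Gaussian vector $g$, and
let $v$ be the normalization of $\tilde v=\varphi(B^*B)g$. Suppose that
$\theta(z)>\theta_0$. Then $\|B\|\le2+b$, and
\[
    \|B\tilde v\|^2\le4b^2\|\tilde v\|^2+\alpha^2(2+b)^2\|g\|^2 .
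\]
The number $\|\tilde v\|^2$ is at least a sum of $n\theta(z)\ge1$ independent
exponential variables of mean one. By Chernoff's bound, it is less than
$\delta n\theta_0/(4e)$ with probability at most $\delta/4$. By Markov's
inequality, $\|g\|^2>4n/\delta$ with probability at most $\delta/4$. Outside
these two events,
\[
    \|Bv\|^2\le4b^2+\frac{16e\,\alpha^2(2+b)^2}{\delta^2\theta_0}\le9b^2,
\]
provided $\alpha=(s\delta)^C$ with $C$ large enough. The total failure
probability is at most $\delta+\delta/2+\delta/2$.
\end{proof}

\begin{rem}
For fixed $\delta$, Corollary~\ref{cor:matvec} reaches residual $\varepsilon$
with $\varepsilon^{-1}\log^{O(1)}(1/\varepsilon)$ products. Up to the
logarithms, this is the worst-case number that Krylov methods need to produce
just one such pair for a symmetric matrix~\cite{Kuczynski}.
\end{rem}

\end{document}
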